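# Effects of Hessian momentum without noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum in a preconditioner is usually viewed as a filter for noisy curvature estimates. We ask what the momentum coefficient $\beta$ does when gradients and Hessians are exact. In dimension $n$, the answer is governed by $K=\beta^{1-n}/(1-\beta)$. Momentum alone keeps the long-run harmonic average of local smoothness constants below $K$, with no Lipschitz assumption on the Hessian. This gives a global linear rate on every convex polynomial with bounded level sets, and the rate does not depend on the coefficients. Conversely, the method can need order $K$ iterations to halve the error. Thus every constant $\beta\in[1/2,1)$ is exponentially slow in the dimension, while $\beta=1-1/n$ needs $O(n\log(1/\varepsilon))$ iterations at fixed degree.

## 1 Literature review

Moving averages of Hessian estimates underlie several adaptive methods [2, 3, 4]. Pasechnyuk, Gasnikov and Takáč [1] express the rate of such a method through the harmonic average of local Lipschitz constants in the preconditioner norm. They control these constants one step at a time, using a Lipschitz Hessian, and their bound favours $\beta=0$ when gradients are exact. From experiments, they also conjecture that the best $\beta$ for non-diagonal updates is determined by an affine invariant. Other analyses of Hessian averaging [5, 6] likewise assume a Lipschitz Hessian and use the average to suppress noise. We ask whether momentum can control the harmonic average *by itself*, and which $\beta$ is best when there is no noise.

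Without momentum, Newton's method with line search can fail on convex functions [7, 8]. Global linear rates for Newton-type methods are known under Hessian stability or quasi-self-concordance [9, 10], which exclude even $x^4+x$. Methods for convex quartics [11, 12, 13] use a given structure of the quartic part, a norm adapted to it, or subproblems containing it. General convex polynomials are minimized by the ellipsoid method [14]. Faster cutting-plane methods need $O(n\log(n/\varepsilon))$ oracle calls and $O(n^3\log(n/\varepsilon))$ further operations [15].

To our knowledge, we give the first coefficient-independent linear rate on this class for a deterministic Newton-type line-search method, and the first exponential lower bound for constant momentum. The oracle count matches that of cutting planes and does not improve it. For banded Hessians, the arithmetic cost is smaller by a factor of $n$.

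Several tools are borrowed. The determinant potential comes from the analysis of BFGS [16] and online Newton methods [17], and has a discounted form in [18]. Curvature inequalities for convex polynomials and convex functions of finite type appear in [19, 20]. Cycling counterexamples for line searches appear in [7, 8].

## 2 One-step effects

Let $n\ge2$, and let $f\in C^2(\mathbb R^n)$ have a bounded level set $\mathcal L=\{x:f(x)\le f(x_0)\}$. Fix a minimizer $x_*$ and put $r_t=f(x_t)-f(x_*)$. For $P_0\succ0$ and $\beta\in[1/2,1)$, consider
$$
x_{t+1}=x_t-\eta_tv_t,\qquad v_t=P_t^{-1}g_t,\qquad P_{t+1}=\beta P_t+(1-\beta)d_{t+1}. \tag{1}
$$
Here $g_t=\nabla f(x_t)$, and $d_t=[\nabla^2f(x_t)]_+$ is the Hessian with its negative eigenvalues replaced by zero. The method stops if $g_t=0$. We write $\|x\|_P^2=\langle Px,x\rangle$ and $\|g\|_P^{*2}=\langle P^{-1}g,g\rangle$.

The analysis uses three quantities:
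$$
\boxed{L_t=\frac{\langle d_{t+1}v_t,v_t\rangle}{\|v_t\|_{P_t}^2}}\qquad
\boxed{\tau=\frac{\beta}{1-\beta}}\qquad
\boxed{K=\frac{\beta^{1-n}}{1-\beta}}
$$
Thus $L_t$ is the local smoothness constant in the preconditioner norm. We measure it at the end of the step, whereas [1] measures it over the whole segment. A large $L_t$ is bad for the current step, but the preconditioner records it.

**Proposition 1.** *Every step of (1) satisfies $\det P_{t+1}\ge\frac{L_t+\tau}{K}\det P_t$.*

To use this, a step must either decrease $f$ or end where the curvature is large. For $\theta\in(0,1]$, call the step *$\theta$-admissible* if
$$
\boxed{f(x_{t+1})\le f(x_t)-\theta\,\omega_t\|g_t\|_{P_t}^{*2}}\qquad
\omega_t=\begin{cases}1/(L_t+\tau),&L_t+\tau\le8K,\\0,&\text{otherwise.}\end{cases}\tag{2}
$$

For linear rates we need one property of $f$. For $\nu\ge1$, call a convex function *$\nu$-regular* if, for all $x,y\in\mathcal L$,
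$$
\boxed{\langle\nabla^2f(x)(y-x),y-x\rangle\le\nu\left(f(x)+f(y)-2f\left(\tfrac{x+y}2\right)\right).}\tag{3}
$$
This inequality is preserved by sums and affine substitutions. It allows the Hessian to be singular, including at the minimizer.

**Proposition 2.** *Let $f$ be convex.*

*(a) If $f$ is a polynomial of degree at most $q$, then (3) holds on all of $\mathbb R^n$ with $\nu=2q^4$.*

*(b) If $\nabla^2f(x)\preceq c\,\nabla^2f(y)$ for all $x,y$ in a convex set, then (3) holds on that set with $\nu=4c$.*

*(c) If $f$ is real-analytic, then it is $\nu$-regular for some finite $\nu$.*

**Theorem 3 (Descent lemma).** *Let $x_t\in\mathcal L$.*

*(a) A $\theta$-admissible step always exists with $\theta=1/(8\log(32\beta^{-n}))$. For $\beta=1-1/n$, one may take $\theta=1/39$.*

*(b) If $f$ is $\nu$-regular, then any $\eta\ge0$ maximizing*
$$
\big(f(x_t)-f(x_t-\eta v_t)\big)\,\langle\nabla^2f(x_t-\eta v_t)v_t,v_t\rangle \tag{4}
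$$
*is admissible with $\theta=1/(8\log(4\nu))$.*

*(c) If $f$ is a convex quartic and $P_0\succeq(1-\beta)\nabla^2f(x_0)$, then exact line search is $\frac14$-admissible.*

For a polynomial of degree $q$, expression (4) is a univariate polynomial, determined by $q+1$ values of $f$ on the search line.

## 3 Cumulative effects

The upper bounds below hold for any admissible steps, and in particular for the following method.

> **Algorithm 1: Scaled GD with Hessian momentum**
>
> **Data:** $x_0$, $P_0\succ0$, $\beta\in[1/2,1)$, and $\theta$ from Theorem 3.
>
> For $t=0,1,\dots$:
> 1. Compute $v_t=P_t^{-1}\nabla f(x_t)$ and $\eta_t\in\arg\min_{\eta\ge0}f(x_t-\eta v_t)$.
> 2. If this step violates (2), replace it by an admissible one.
> 3. Update $x_{t+1}$ and $P_{t+1}$ by (1).

The initialization enters through numbers $\Gamma\ge1$ and $D$ such that
$$
[\nabla^2f(x)]_+\preceq\Gamma P_0,\qquad\|x-x_*\|_{P_0}\le D\qquad\text{for all }x\in\mathcal L.
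$$
The algorithm does not need to know them. Since the determinant of $P_t$ stays bounded, Proposition 1 limits how often $L_t$ can be large.

**Theorem 4.** *If $x_1,\dots,x_T\in\mathcal L$, then the harmonic average $\overline L$ of $L_0,\dots,L_{T-1}$ satisfies*
$$
\overline L\le K\,\Gamma^{n/T}-\tau\ \xrightarrow[T\to\infty]{}\ 1+\beta^{-1}+\dots+\beta^{-(n-1)}.
$$
*Moreover, $\sum_{t<T}\omega_t\ge T/(8K)$ whenever $T\ge n\log\Gamma$.*

Here $\overline L=0$ if some $L_t$ vanishes. The limiting bound contains no characteristic of $f$. It also *decreases* with $\beta$, whereas the one-step bound of [1] increases.

**Theorem 5.** *With $\theta$-admissible steps and $T\ge\max\{1,n\log\Gamma\}$,*
$$
\min_{t<T}\|\nabla f(x_t)\|_{P_t}^{*2}\le\frac{8K\,r_0}{\theta T}.
$$
*If $f$ is convex, then also $r_T\le8K\Gamma D^2/(\theta T)$.*

The first estimate holds for non-convex $f$. The Lipschitz constant of the gradient enters it only through $\log\Gamma$, and that of the Hessian does not enter.

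## 4 Synthesis

A long memory has a price, because old Hessians may make $P_t$ too large. Condition (3) bounds this price by a moving average of past errors. Combining that bound with Theorem 4 gives a linear rate.

**Theorem 6.** *Let $f$ be $\nu$-regular and the steps be $\theta$-admissible. For all $T\ge n\log\Gamma$,*
$$
f(x_T)-f(x_*)\le(r_0+D^2)\exp\left(-\frac{\theta\,T}{128\,\nu K}\right).
$$

By Proposition 2(c), convergence is therefore linear for every real-analytic convex function with bounded level sets, however degenerate its minimum.

Since $\frac{d}{d\beta}\log K=\frac1{1-\beta}-\frac{n-1}\beta$, the factor $K$ is smallest at
$$
\boxed{\beta_*=1-\frac1n,}\qquad\text{where}\quad n\le K\le en.
$$

**Corollary 7.** *Let $f$ be a convex polynomial of degree at most $q$, and let $0<\varepsilon\le r_0/2$. Algorithm 1 with $\beta=\beta_*$ and $\theta=1/(8\log(8q^4))$ reaches $r_T\le\varepsilon$ in*
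$$
O\left(n\log\Gamma+n\,q^4\log q\,\log\frac{r_0+D^2}{\varepsilon}\right)
$$
*iterations. If $q=4$ and $P_0\succeq\nabla^2f(x_0)/n$, every step is an exact line search.*

## 5 Worst-case effects

The exponential factor in $K$ is necessary. The following polynomial shows its curvature in one coordinate at a time, while its gradient points along the two coordinates whose curvature was seen longest ago.

**Proposition 8.** *Let $N\ge3$ and $\beta\in[1/2,1)$. There is a convex polynomial $\Phi$ on $\mathbb R^N$ of degree $36$, invariant under cyclic shifts of the coordinates, such that*
$$
\nabla\Phi(e_j)=\beta e_j-e_{j+1},\qquad\nabla^2\Phi(e_j)=\tfrac14e_{j-1}e_{j-1}^\top\qquad(j\bmod N).
$$
*Moreover, $\Phi(0)=0$, $\Phi(y)\ge\frac1{160}\sum_jy_j^4$, $\Phi(e_j)=O(1)$, and $\|\nabla^2\Phi(y)\|=O((1+\|y\|_\infty)^{34})$, with absolute constants.*

Adding one slowly moving coordinate turns this cycle into a descent trajectory.

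**Theorem 9.** *Let $n\ge4$, $\beta\in[1/2,1)$ and $\nu=2\cdot36^4$.*

*(a) There are a $\nu$-regular $f$, a point $x_0$ and a diagonal $P_0$ for which (1) with exact line search has $r_t\ge r_0/2$ for all $t\le2K/5$.*

*(b) If $\beta\le\beta_*$, there are a convex polynomial $f$ of degree $36$, a point $x_0$, a diagonal $P_0$ and a constant step size for which $r_t\ge r_0/2$ for all $t\le K/8$. These steps satisfy the strong Wolfe conditions with constants $1/8$ and $1/4$.*

*In both cases the steps are $\frac1{100}$-admissible, the Hessians at the iterates are diagonal, $r_0\ge1$, and $r_0,\Gamma,D\le K^{O(1)}$.*

Since $1/100>1/(8\log(4\nu))$, trajectory (a) is a run of Algorithm 1 with $\theta$ from Theorem 3(b). On $\nu$-regular instances with these parameter bounds, its worst-case time to halve the error lies between $2K/5$ and $O(K\log K)$.

For any fixed $\beta$, this time is exponential in $n$. On the same instances, $\beta_*$ needs $O(n^2)$ iterations. For example, $\beta=0.999$ and $n=10^5$ give $K>10^{46}$, against $K<3\cdot10^5$ at $\beta_*$. This establishes a worst-case, noise-free counterpart of the conjecture in [1], with the dimension as the affine invariant.

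A Rademacher probe recovers a diagonal matrix exactly. Theorem 9 therefore also applies to the untruncated Hutchinson update of [1], and a diagonal change of variables makes $P_0=I$. The theorem concerns the stated line searches; we do not claim it for every step-size rule.

## Appendix A. Additional theory

**Remark 10 (Cost).** Update (1) preserves sparsity. Suppose the degree of $f$ and the bandwidth of its Hessian are fixed, and $P_0$ is diagonal. Then $f$ has $O(n)$ monomials and every $P_t$ is banded. An iteration costs $O(n)$ operations plus a univariate search of fixed degree. Up to its logarithmic factors, Corollary 7 then gives $O(n^2)$ operations with $O(n)$ memory.

For dense convex problems one can use $d_{t+1}=Hv_tv_t^\top H/\langle Hv_t,v_t\rangle$, where $H=\nabla^2f(x_{t+1})$, with $d_{t+1}=0$ if the denominator vanishes. This matrix satisfies $0\preceq d_{t+1}\preceq H$ and gives the same $L_t$. Our upper bounds, except Theorem 3(c), use nothing else about $d_{t+1}$. The update costs one Hessian–vector product and $O(n^2)$ operations.

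**Remark 11 (The factor $n$ is necessary).** The chain construction of [21, 22] shows that no deterministic second-order method, including any deterministic schedule $\beta_t$, avoids linear dependence on $n$. Let $k=\lfloor n/4\rfloor\ge1$ and
$$
f(x)=\sum_{i=1}^{2k}(w_i^4-4w_i)+\sum_{j=1}^{n-2k}\langle u_j',x\rangle^4,\qquad w_i=\langle u_i-u_{i+1},x\rangle,
$$
where $u_1,\dots,u_{2k},u_1',\dots,u_{n-2k}'$ is an orthonormal basis and $u_{2k+1}=0$. Then $f(0)=0$, $\min f=-6k$, and the linear part of $f$ is $-4\langle u_1,x\rangle$.

Build the basis adaptively. At query $t$, choose $u_t'$ so that the query lies in the span of $u_1,\dots,u_{t-1},u_1',\dots,u_t'$, and then choose $u_t$. The value, gradient and Hessian at the query involve only vectors already chosen. Treat the output after $k$ queries as query $k+1$. It has $w_i=0$ for $i>k$, so its value is at least $-3k$, and half of the initial error remains. With $x_0=0$ and $P_0=I$, the numbers $r_0,\Gamma,D$ are polynomial in $n$.

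## Appendix B. Omitted proofs

### B.1 Proof of Proposition 1

The matrix $M=P_t^{-1/2}d_{t+1}P_t^{-1/2}$ is positive semidefinite and has an eigenvalue at least $L_t$. Hence
$$
\frac{\det P_{t+1}}{\det P_t}=\det\big(\beta I+(1-\beta)M\big)\ge\beta^{n-1}\big(\beta+(1-\beta)L_t\big)=\frac{L_t+\tau}K.\qquad\blacksquare
$$

### B.2 Proof of Proposition 2

Put $\psi(s)=f(x+s(y-x))$ and
$$
J=\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_0^1\min\{s,1-s\}\,\psi''(s)\,ds .
$$
We must show that $\psi''(0)\le\nu J$.

(a) Subtract from $\psi$ its chord on $[0,1]$. The result $\chi$ is convex, vanishes at both ends, and has $\chi(1/2)=-J/2$. Convexity gives $-J\le\chi\le0$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|p'|\le2q^2\max_{[0,1]}|p|$ for polynomials $p$ of degree at most $q$. Applying it twice to $\chi+J/2$ gives $\psi''(0)\le2q^4J$.

(b) Here $\psi''(s)\ge\psi''(0)/c$, so $J\ge\psi''(0)/(4c)$.

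(c) Since $\mathcal L$ is bounded, $f$ is not affine on any line meeting $\mathcal L$. By analyticity and compactness, there are $q$ and $c>0$ such that $\max_{2\le k\le q}|\partial_v^kf(x)|\ge c$ for all $x\in\mathcal L$ and unit vectors $v$.

Let $y=x+\ell v$ with $\ell\le1$. Uniformly on $[0,1]$,
$$
\psi''(s)=\pi(s)+O(\ell^{q+1}),\qquad\pi(s)=\sum_{k=2}^q\frac{\partial_v^kf(x)\,\ell^k}{(k-2)!}s^{k-2}.
$$
Equivalence of norms on polynomials of degree at most $q-2$ gives
$$
\int_0^1\min\{s,1-s\}\,|\pi(s)|\,ds\ge c_1\max\{\psi''(0),\ell^q\},
$$
with $c_1>0$ independent of $x,v,\ell$. Since $\psi''\ge0$, we obtain $J\ge c_1\psi''(0)/2$ for all $\ell$ below some $\ell_0>0$. On the compact set of pairs in $\mathcal L$ at distance at least $\ell_0$, the quantity $J$ is continuous and positive, and $\psi''(0)$ is bounded. $\blacksquare$

### B.3 Proof of Theorem 3

Let
$$
\varphi(s)=\frac{f(x_t)-f(x_t-sv_t)}{\|g_t\|_{P_t}^{*2}},
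$$
and let $L(s)$ and $\omega(s)$ be the values of $L_t$ and $\omega_t$ at $\eta_t=s$. Then $\varphi(0)=0$, $\varphi'(0)=1$ and $L\ge\max\{0,-\varphi''\}$. For convex $f$, we have $L=-\varphi''$. Admissibility means $\varphi(s)\ge\theta\omega(s)$. Let $s_*\in(0,\infty]$ be the first zero of $\varphi'$.

Suppose that $\varphi$ is bounded and $\varphi L<\theta$ on $(0,s_*)$, and that $\varphi'\ge1/2$ on $[0,s_0]$. On $(0,s_*)$,
$$
\left(\tfrac12\varphi'^2+\theta\log\varphi\right)'=\varphi'\left(\varphi''+\theta/\varphi\right)>0.
$$
Also $\liminf_{s\to s_*}\varphi'(s)=0$ and $\varphi(s_0)\ge s_0/2$. Comparing $s_0$ with $s\to s_*$ gives
$$
\frac18<\theta\log\frac{2\sup_{(0,s_*)}\varphi}{s_0}.\tag{5}
$$

(a) Suppose no step is admissible. Since $\varphi>0$ on $(0,s_*)$, on this interval we must have $L+\tau\le8K$ and $\varphi<\theta/(L+\tau)$. Thus $\varphi L<\theta$, $\varphi\le1/\tau$ and $\varphi''\ge-8K$. We may take $s_0=1/(16K)$ in (5). As $K/\tau=\beta^{-n}$, this yields $1/8<\theta\log(32\beta^{-n})$, a contradiction. For $\beta=1-1/n$, use $\beta^{-n}\le4$ and $8\log128<39$.

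(b) Here $s_*$ is finite, and $0\le\varphi'\le1$ on $[0,s_*]$. Apply (3) to the points with parameters $s<s_*$ and $s_*$. With $m=(s+s_*)/2$,
$$
L(s)(s_*-s)^2\le\nu\big(2\varphi(m)-\varphi(s)-\varphi(s_*)\big)\le\nu\big(\varphi(m)-\varphi(s)\big)\le\frac{\nu(s_*-s)}2.
$$
Hence $L\le\nu/s_*$ on $[0,s_*/2]$, and we may take $s_0=s_*/(2\nu)$. If $\varphi L<\theta$ throughout $(0,s_*)$, then (5) and $\varphi\le s_*$ give $1/8<\theta\log(4\nu)$, a contradiction. A maximizer of (4) therefore has $\varphi\ge\theta/L\ge\theta\omega$.

(c) The function $L$ is a nonnegative polynomial of degree at most two on $\mathbb R$, so it is convex. On $[0,s_*]$ it is at most $\Lambda=\max\{L(0),L(s_*)\}$. Thus $\varphi'(s)\ge1-\Lambda s$ there, and $\varphi(s_*)\ge1/(2\Lambda)$. Since $P_t\succeq(1-\beta)\nabla^2f(x_t)$, we have $L(0)\le1/(1-\beta)\le2\tau$. It follows that $\varphi(s_*)\ge1/(4(L(s_*)+\tau))$. $\blacksquare$

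### B.4 Proof of Theorem 4

The matrix $P_T$ is a convex combination of $P_0,d_1,\dots,d_T$, so $P_T\preceq\Gamma P_0$. Proposition 1 gives
$$
\prod_{t<T}(L_t+\tau)\le K^T\Gamma^n.\tag{6}
$$
Apply the arithmetic–geometric mean inequality to $L_t/(L_t+\tau)$ and to $\tau/(L_t+\tau)$, and add the results. This gives
$$
\Big(\prod_{t<T}L_t\Big)^{1/T}+\tau\le\Big(\prod_{t<T}(L_t+\tau)\Big)^{1/T}\le K\Gamma^{n/T}.
$$
The harmonic mean is at most the geometric mean, and $K-\tau=\sum_{k=0}^{n-1}\beta^{-k}$. This proves the first claim.

For the second, put $u_t=8K/(L_t+\tau)$. Then $8K\omega_t$ equals $u_t$ if $u_t\ge1$ and zero otherwise, so it is always at least $\log u_t$. By (6),
$$
8K\sum_{t<T}\omega_t\ge T\log8-n\log\Gamma\ge T.\qquad\blacksquare
$$

### B.5 Proof of Theorem 5

Admissible steps stay in $\mathcal L$. Summing (2) gives $\theta\sum_{t<T}\omega_t\|g_t\|_{P_t}^{*2}\le r_0$, and Theorem 4 yields the first estimate.

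If $f$ is convex, then $r_t\le\|g_t\|_{P_t}^*\|x_t-x_*\|_{P_t}$, so
$$
r_{t+1}\le r_t-\frac{\theta\omega_t\,r_t^2}{\|x_t-x_*\|_{P_t}^2}.\tag{7}
$$
The denominator is at most $\Gamma D^2$. While the errors are positive, this gives $1/r_{t+1}\ge1/r_t+\theta\omega_t/(\Gamma D^2)$. Sum over $t$ and apply Theorem 4. $\blacksquare$

### B.6 Proof of Theorem 6 and Corollary 7

Let $1\le s\le t$. Both $x_t$ and $x_*$ have value at most $f(x_s)$. By (3), each lies within distance $\sqrt{2\nu r_s}$ of $x_s$ in the seminorm of $d_s$. The triangle inequality gives $\|x_t-x_*\|_{d_s}^2\le8\nu r_s$.

Since $P_t=\beta^tP_0+(1-\beta)\sum_{s=1}^t\beta^{t-s}d_s$, we obtain $\|x_t-x_*\|_{P_t}^2\le R_t$, where
$$
R_0=D^2,\qquad R_{t+1}=\beta R_t+8\nu(1-\beta)r_{t+1}.
$$
Put
$$
a_t=\frac{\theta\omega_t}{16\nu},\qquad w_0=r_0+D^2,\qquad w_{t+1}=(1-a_t)w_t.
$$
As $\omega_t\le1/\tau\le2(1-\beta)$, we have $a_t\le(1-\beta)/2\le1/2$.

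We show by induction that $r_t\le w_t$ and $R_t\le16\nu w_t$. Both inequalities hold at $t=0$. Assume they hold at $t$. The function $r\mapsto r-a_tr^2/w_t$ is increasing on $[0,w_t]$, so (7) gives
$$
r_{t+1}\le r_t-a_tr_t^2/w_t\le(1-a_t)w_t=w_{t+1}.
$$
Consequently,
$$
R_{t+1}\le16\nu w_t\left(\beta+\frac{1-\beta}2\right)\le16\nu w_{t+1}.
$$
Thus $r_T\le w_0\exp(-\sum_{t<T}a_t)$, and Theorem 4 completes the proof of Theorem 6. Corollary 7 follows by substituting $\nu=2q^4$ and $K\le en$, and using Theorem 3(b,c). $\blacksquare$

### B.7 Proof of Proposition 8

Define convex univariate polynomials $A,B,C$, each vanishing at zero together with its first derivative, by
$$
A''(s)=30s^2(1-s)^2,\qquad B''(s)=4(1-s)^2,\qquad C''(s)=c\,(s+4)^{30}s^2(1-s)^2.
$$
Choose $c>0$ so that $C'(1)=1$. All three polynomials are nonnegative, and
$$
A(s)=s^4\left(s^2-3s+\tfrac52\right)\ge\tfrac14s^4,\qquad A(1)=\tfrac12,\quad A'(1)=1,\quad B(1)=1,\quad B'(1)=\tfrac43.
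$$

Put $\mu=-C'(-4)>0$. Jensen's inequality for the density $30s^2(1-s)^2$ on $[0,1]$ gives $1/c\ge(9/2)^{30}/30>4^{30}$. Hence
$$
\mu\le\int_0^4(1-s/4)^{30}s^2(1+s)^2\,ds\le\int_0^\infty e^{-7.5s}s^2(1+s)^2\,ds<\frac1{100}.
$$

Let $W(a,b)=A\big(B(a)+2A(b)\big)$. It is convex, because the inner function is convex and nonnegative, and $A$ is convex and nondecreasing on $[0,\infty)$. We use four convex nonnegative polynomials of degree at most $36$:

| Polynomial | Gradient at $(1,0)$ | Gradient at $(0,1)$ |
|---|---|---|
| $C(a-4b)$ | $(1,-4)$ | $(-\mu,4\mu)$ |
| $A(a+b)$ | $(1,1)$ | $(1,1)$ |
| $W(a,b)$ | $(4/3,0)$ | $(0,2)$ |
| $A(a)$ | $(1,0)$ | $(0,0)$ |

Their values, gradients and Hessians vanish at $(0,0)$. Their Hessians also vanish at $(1,0)$ and $(0,1)$, except that $\nabla^2W(0,1)=\operatorname{diag}(4,0)$. Set
$$
F(a,b)=\frac{C(a-4b)+\mu A(a+b)}{4-\mu}+\frac{W(a,b)}{16}+\gamma A(a),\qquad
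\gamma=\beta-\frac{1+6\mu}{4-\mu}-\frac5{24}>\frac1{40}.
$$
Then $F$ is convex, $\nabla^2F(0,1)=\operatorname{diag}(1/4,0)$, and the table gives
$$
\partial_bF(1,0)=-1,\qquad\partial_aF(0,1)=0,\qquad\partial_aF(1,0)+\partial_bF(0,1)=\beta.
$$

Take $\Phi(y)=\sum_{i\bmod N}F(y_i,y_{i+1})$. At $y=e_j$, the term $i=j-1$ is evaluated at $(0,1)$, the term $i=j$ at $(1,0)$, and every other term at $(0,0)$. This gives the required gradient and Hessian, and $\Phi(e_j)=O(1)$. The lower bound on $\Phi$ follows from $F(a,b)\ge\gamma A(a)\ge a^4/160$. Finally, the coefficients of $F$ are bounded by an absolute constant, and each row of $\nabla^2\Phi$ has at most three nonzero entries. $\blacksquare$

### B.8 Proof of Theorem 9

Let $N=n-1$, $x=(y,z)\in\mathbb R^N\times\mathbb R$ and $f(x)=\Phi(y)+h(z)$. The function $h$ is chosen below.

**The cycle.** Put
$$
p=\frac{1-\beta}{4(1-\beta^N)},\qquad\eta=p\beta^{N-2}.
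$$
Then $\eta\le1/(4(N-1))\le1/8$, and
$$
K-\frac1{1-\beta}\ \le\ \frac1\eta=4\beta^2\left(K-\frac1{1-\beta}\right)\ \le\ 4K.\tag{8}
$$
Suppose $y_t=e_t$, and the $y$-block of $P_t$ is diagonal with entry $p\beta^k$ in position $t-1-k$ for $0\le k<N$. Indices are taken modulo $N$. We initialize in this way at $t=0$.

The entries in positions $t$ and $t+1$ are $\beta\eta$ and $\eta$. By Proposition 8, a step of size $\eta$ gives $y_{t+1}=e_{t+1}$. The update multiplies every entry by $\beta$ and adds $(1-\beta)/4$ in position $t$, where the entry becomes $p\beta^N+(1-\beta)/4=p$. The pattern therefore persists while the step size is $\eta$.

For the displacement $s=x_{t+1}-x_t$, write
$$
a=-\langle g_t,s\rangle,\qquad b=\langle g_{t+1},s\rangle,\qquad c=\langle d_{t+1}s,s\rangle,\qquad\delta=f(x_t)-f(x_{t+1}).
$$
The $y$-block contributes $1+\beta$ to $a$, $\beta$ to $b$, $1/4$ to $c$, and zero to $\delta$. Since $\|g_t\|_{P_t}^{*2}/L_t=a^2/c$, the step is $\theta$-admissible whenever $\delta c\ge\theta a^2$.

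**Part (a).** Let $\rho>1$ be the unique solution of
$$
\frac1{\rho-1}=\frac1\eta+\tau(\rho+1).\tag{9}
$$
By (8) and $2\tau\ge1/(1-\beta)$, we have $1/(\rho-1)\ge K$. Hence $\rho\le2$ and $1/(\rho-1)\le7K$. Also $\rho-1\le1/(2\tau)$, so $\beta\rho\le1$.

Put $M=\beta\rho/(\rho-1)\in[K/2,7K]$. Let $h(z)=-M\log z$ on $[1,3/2]$, extended on each side by its second-order Taylor polynomial at the endpoint. Then $h\in C^2$ and $4M/9\le h''\le M$. By Proposition 2(a,b), $f$ is $\nu$-regular.

Start at $z_0=1$, and take the last diagonal entry of $P_0$ to be $p_0=\eta M/(\rho-1)$. While $\rho^t\le3/2$, steps of size $\eta$ give
$$
z_t=\rho^t,\qquad p_t=\frac{\eta M}{(\rho-1)z_t^2}.
$$
Indeed, $z_t-\eta h'(z_t)/p_t=\rho z_t$, and the identity $p_{t+1}=\beta p_t+(1-\beta)M/z_{t+1}^2$ is equivalent to (9).

At each such step, $b=\beta-M(\rho-1)/\rho=0$. As $f$ is strictly convex along the search line, $\eta$ is the unique exact line-search step. Moreover,
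$$
a=1+\beta+\beta\rho\le3,\qquad c\ge\tfrac14,\qquad\delta=M\log\rho\ge M(\rho-1)/\rho\ge\tfrac12,
$$
so $\delta c\ge a^2/72$.

For $t\le2K/5$, we have $\rho^t\le e^{2/5}<3/2$. Since $h(3/2)-\min h=M/2$,
$$
r_t\ge\Phi(e_0)+\frac M2,\qquad r_0=\Phi(e_0)+\frac M2+M\log\frac32\le2r_t.
$$

**Part (b).** Take $h(z)=z^2/2$, $z_0=\sqrt{\beta/\eta}$ and $p_0=1$. Then $p_t=1$ and $z_t=(1-\eta)^tz_0$. The assumption $\beta\le\beta_*$ gives $\beta^{n-1}\le1/2$, so $1/\eta\ge K/2$ by (8).

For $t\le K/8$, Bernoulli's inequality gives $(1-\eta)^{2t}\ge1/2$. Thus $r_t\ge r_0/2$, and $\zeta=\eta z_t^2$ lies in $[\beta/2,\beta]$. We have
$$
a=1+\beta+\zeta\le3,\qquad b=\beta-(1-\eta)\zeta,\qquad c\ge\tfrac14,\qquad\delta=(1-\eta/2)\zeta.
$$
Since $\zeta/a\ge1/7$ and $\eta\le1/8$, we get $\delta\ge a/8$. Since $0\le b\le9\beta/16$ and $a\ge5\beta/2$, we get $|b|\le a/4$. These are the strong Wolfe conditions. Finally, $\delta c\ge a/32\ge a^2/96$.

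**Parameters.** In both parts, $1\le r_0=O(K)$, and the Hessians at the iterates are diagonal. The growth bounds for $\Phi$ and $h$ show that all coordinates, and hence the Hessian norm, are at most $K^{O(1)}$ on $\mathcal L$. The diagonal entries of $P_0$ lie between $1/(8K)$ and $49K^2$. As $n\le K$, it follows that we may take $\Gamma,D\le K^{O(1)}$. $\blacksquare$
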